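\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\br}{\mathit{br}}
\newcommand{\sd}{\mathit{sd}}
\newcommand{\rk}{\mathrm{rk}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}

\title{The Role of Ordinals in Rationalizable Implementation by Deterministic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite game the iterated elimination of strategies can take transfinitely many rounds. We show that a finite design problem can make such games unavoidable. We consider social choice functions with finitely many states and outcomes, strict preferences and any fixed number $n\ge 2$ of players, and deterministic mechanisms with arbitrary message sets. For every recursive limit ordinal $\gamma$, some such function can be implemented under common belief of rationality in $\gamma$ rounds, and by no mechanism in fewer. This holds for all monotonic rationality notions between best response to a point belief and not being strictly dominated. For these two notions we prove that the supremum of the numbers of rounds needed is the ordinal $\delta^1_2$ and that implementability is $\Sigma^1_2$-complete. So, unlike Nash implementability, it has no decidable characterization.
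\end{abstract}

\section{Introduction}

\subsection{Contributions}

In this paper we study how many rounds of iterated elimination a mechanism designer can be forced to rely on, and how hard it is to tell whether the design task can be solved at all.

Apt and Zvesper \cite{AZ10} proved that in an arbitrary game, and for any monotonic notion of rationality, the strategies compatible with true common belief of rationality are those that survive a possibly transfinite elimination process. The standard examples in which the process is transfinite were built for that purpose. One may therefore suspect that infinite ordinals are of no concern to someone who is free to choose the game. We show that this suspicion is wrong.

More precisely, by a \emph{problem} we mean a social choice function with finitely many outcomes and finitely many states, each state specifying strict preferences for $n\ge2$ players. The players know the state. The designer chooses a deterministic mechanism, with message sets of any cardinality. It implements the function if in every state some joint messages survive the elimination and all of them yield the prescribed outcome. The \emph{depth} of the problem is the least number of rounds in which some mechanism achieves this.

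We allow every monotonic rationality notion that lies between $\br$, best response to a point belief, and $\sd$, not being strictly dominated. This includes best response to a probabilistic belief, and different players may use different notions. For each $n\ge 2$ we prove the following in Section~\ref{sec:app}.
\begin{itemize}
\item For every recursive limit ordinal $\gamma$, for instance $\omega\cdot2$, $\omega^\omega$ or $\varepsilon_0$, there is a problem whose depth is exactly $\gamma$ for all these notions.
\item For $\br$ and for $\sd$ the supremum of the depths of the implementable problems is $\delta^1_2$, the supremum of the order types of the $\Delta^1_2$ well-orders of $\N$.
\item Implementability is $\Sigma^1_2$-hard for all these notions, and $\Sigma^1_2$-complete for $\br$ and for $\sd$.
\end{itemize}
So no decidable condition on a problem, nor even an arithmetical one, is necessary and sufficient for implementability.

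These results rest on the representation theorems of Section~\ref{sec:two}. Finitely many states can force \emph{every} implementing mechanism to contain a well-founded model of a given sentence, and to need at least as many rounds as the height of that model. In Section~\ref{sec:cons} we deduce that implementability by finite deterministic mechanisms is undecidable. So is the implementability of correspondences by mechanisms with lotteries, when indifferences are allowed.

\subsection{Connections}

Games that need more than $\omega$ rounds were given by Lipman \cite{Lip94} for rationalizability and by Chen, Long and Luo \cite{CLL07} for strict dominance. Arieli \cite{Ari10} showed that for rationalizability in continuous games on Polish spaces the sharp bound is $\omega_1$. Zoble \cite{Zob26} analyzes the surviving strategies of definable games by means of descriptive set theory. These works concern a given infinite game. Here the data are finite, and the lower bounds hold for all games that solve the problem.

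For implementation in pure Nash equilibrium, Maskin's conditions \cite{Mas99} were completed to necessary and sufficient ones in \cite{MR90} and \cite{DS91}. For a finite problem these can be checked by a finite search.

The main positive results on implementation under common belief of rationality use lotteries. They include virtual implementation \cite{AM92}, the conditions of Bergemann, Morris and Tercieux \cite{BMT11}, and Xiong's complete characterization for functions with at least three players \cite{Xio23}. Finite mechanisms with lotteries and transfers are treated in \cite{CKSX21}. Kunimoto and Serrano \cite{KS19} give a necessary and almost sufficient condition for correspondences. For finite deterministic mechanisms, B\"orgers \cite{Bor95} proved an impossibility result on domains that contain all unanimous preference profiles. Our results show that without lotteries no checkable characterization covers all finite problems.

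Three ingredients of the proofs have known sources. The order systems of Subsection~\ref{sub:order} are modelled on two-variable logic with several built-in orders, for which undecidability results are given in \cite{GOR99} and \cite{Ott01}. The description of counter machines by universal sentences is classical, see \cite{BGG97}. The unravelling behind requirement (R4) below is that of the envelope exchange game, see \cite{Nal89}. What is new is the way of forcing an arbitrary mechanism to carry the required structure.

\section{Preliminaries}

\subsection{Iterated Elimination of Strategies}

We use the framework of \cite{AZ10}. Let $H=(H_1,\dots,H_n,p_1,\dots,p_n)$ be a game with non-empty strategy sets $H_i$ and bounded payoff functions $p_i$. A \df{restriction} is a sequence $G=(G_1,\dots,G_n)$ with $G_i\subseteq H_i$. We also write $G$ for the product of these sets, and $G_{-i}$ for the product without $G_i$.

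A property $\phi_i(s_i,G_{-i})$ is \df{monotonic} if it stays true when $G_{-i}$ is enlarged. Two such properties are
\begin{align*}
\br_i(s_i,G_{-i})&\ \equiv\ \exists s_{-i}\in G_{-i}\ \forall s_i'\in H_i\ \ p_i(s_i,s_{-i})\ge p_i(s_i',s_{-i}),\\
\sd_i(s_i,G_{-i})&\ \equiv\ \forall s_i'\in H_i\ \exists s_{-i}\in G_{-i}\ \ p_i(s_i,s_{-i})\ge p_i(s_i',s_{-i}).
\end{align*}
A \df{rationality notion} $\phi$ assigns to each game and each player $i$ a monotonic property $\phi_i$ that is implied by $\br_i$ and implies $\sd_i$. Further examples are best response to an independent or a correlated belief, and not being strictly dominated by a mixed strategy, all with countable supports.

The operator $T_\phi$ replaces each $G_i$ by $\{s_i\in G_i\mid\phi_i(s_i,G_{-i})\}$. Put $T^0_\phi:=H$ and $T_\phi^{\alpha+1}:=T_\phi(T_\phi^\alpha)$, and take intersections at limit ordinals. (We do not count $0$ as a limit ordinal.) The sequence decreases to a final value $T^\infty_\phi$, whose strategies are said to \df{survive}. By \cite[Theorem~1]{AZ10}, a strategy survives iff in some belief model it is played at a point where $\phi$-rationality is true common belief. By induction, for all $\alpha$,
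\begin{equation}\label{eq:sand}
T^\alpha_\phi\subseteq T^\alpha_{\sd}.
\end{equation}

The customary elimination of strictly dominated strategies requires the dominating strategy to be still present. When there are finitely many outcomes this makes no difference.

\begin{note}
Suppose that $p_i$ takes finitely many values, $G=T^\alpha_{\sd}$ and $G_{-i}\ne\emptyset$. If $s_i$ is strictly dominated on $G_{-i}$, then it is so dominated by an element of $G_i$.
\end{note}
\Proof
Fix $s_{-i}\in G_{-i}$ and choose a dominating strategy with the highest payoff against $s_{-i}$. Had it been eliminated, the strategy that eliminated it would also dominate $s_i$ on $G_{-i}$ and would do better against $s_{-i}$.
\HB

\subsection{Implementation}

From now on $n\ge2$ is fixed. A \df{problem} consists of non-empty finite sets $A$ of \df{outcomes} and $\Theta$ of \df{states}, an injective utility function $u_i^\theta:A\to\mathbb{Z}$ for each player $i$ and state $\theta$, and a function $f:\Theta\to A$. We denote the problem by $f$.

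A \df{mechanism} $\Gamma$ consists of non-empty sets $M_1,\dots,M_n$ of messages and a function $g:M_1\times\dots\times M_n\to A$. In state $\theta$ it induces the game with the payoff functions $u^\theta_i\circ g$. We write $T^\alpha_\phi(\theta)$ for the iterations in this game. We say that $\Gamma$ \df{$\phi$-implements} $f$ if
\[
g(T^\infty_\phi(\theta))=\{f(\theta)\}\quad\text{for all }\theta\in\Theta.
\]
It does so \df{in $\alpha$ rounds} if in addition $g(T^\alpha_\phi(\theta))=\{f(\theta)\}$ for all $\theta$. If $f$ is $\phi$-implementable, its \df{depth} $d_\phi(f)$ is the least $\alpha$ such that some mechanism $\phi$-implements it in $\alpha$ rounds.

In the problems we construct, players $2,\dots,n$ have the same preferences. It is then convenient to view $\Gamma$ as a matrix of outcomes, with \df{rows} $m\in M_1$ and \df{columns} $t\in M_2\times\dots\times M_n$. A column lies in a restriction if all its components do.

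For $u,v:A\to\mathbb{Z}$ let $\Gamma(u,v)$ be the game in which player 1 has the payoff function $u\circ g$ and all the others have $v\circ g$. A row is a \df{best reply} to a column $t$ if it maximizes $u(g(\cdot,t))$. A column is a best reply to a row $m$ if it maximizes $v(g(m,\cdot))$ over all columns. Best replies exist because $A$ is finite.

\begin{lemma}\label{lem:reply}
Consider $\Gamma(u,v)$ and a rationality notion $\phi$.
\begin{enumerate}
\item A best reply to a row or column lying in $T^\alpha_\phi$ lies in $T^{\alpha+1}_\phi$. In particular, a best reply to a surviving row or column survives.
\item If each member of a set of rows and columns is a best reply to some member of this set, then all its members survive.
\end{enumerate}
\end{lemma}
\Proof
$(i)$ Let $t$ be a best reply to a row $m$ lying in $T^\alpha_\phi$. Each component of $t$ is a best response of its owner to the other components of $(m,t)$. So if $t$ lies in $T^\beta_\phi$, where $\beta\le\alpha$, then it lies in $T^{\beta+1}_\phi$. The claim follows by induction on $\beta$. The case of a best reply to a column is the same.

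$(ii)$ By $(i)$ and induction, all members lie in every $T^\alpha_\phi$.
\HB

\subsection{Order Systems}\label{sub:order}

A \df{pattern} of dimension $k$ is a $k\times k$ matrix with entries in $\{-1,0,1\}$. Given a linear order $L$ and $x,y\in L^k$, let $\pi(x,y)$ be the pattern whose $(i,j)$ entry is $-1$, $0$ or $1$ according as $x_i<y_j$, $x_i=y_j$ or $x_i>y_j$. A pattern $\pi$ is \df{reflexive} if $\pi_{ii}=0$ for all $i$. Thus $\pi(x,y)$ is reflexive iff $x=y$.

An \df{order system} is a sequence $\mathcal{O}=(k,C,D_1,\dots,D_r)$, where $k\ge1$ and $C,D_1,\dots,D_r$ are sets of patterns of dimension $k$. A \df{solution} is a non-empty set $P\subseteq L^k$, for some linear order $L$, such that
\begin{itemize}
\item[(S1)] $\pi(x,y)\in C$ for all $x,y\in P$,
\item[(S2)] for all $y\in P$ and $j\in\{1,\dots,r\}$ there is $x\in P$ with $\pi(x,y)\in D_j$,
\item[(S3)] the set $\{x_1\mid x\in P\}$ is well-ordered.
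\end{itemize}
The order type of the set in (S3) is the \df{height} of $P$. The solution is \df{exact} if the element $x$ in (S2) is always unique.

\subsection{Specifications}

A binary relation $E$ on a non-empty set is \df{well-founded} if there is no infinite sequence $d_0\mathrel{E}d_1\mathrel{E}d_2\cdots$. In that case we put $\rk(d):=\sup\{\rk(d')+1\mid d\mathrel{E}d'\}$ and call $\sup_d(\rk(d)+1)$ the \df{height} of $E$.

A \df{specification} is a first-order sentence $\psi=\forall w_1\dots\forall w_\ell\,\chi$, where $\ell\ge2$ and $\chi$ has no quantifiers and no equality sign. Its vocabulary consists of a constant $0$, a unary function symbol $S$ and finitely many relation symbols, among them a binary symbol $E$. The only terms allowed in $\chi$ are the \df{basic terms} $0$, $w_i$ and $Sw_i$. A model of $\psi$ is well-founded if its relation $E$ is, and its height is that of $E$.

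A model is \df{standard} if its universe is $\N$ and $0$ and $S$ have their usual meaning.

\begin{note}\label{note:std}
If $\psi$ has a well-founded model of height $\alpha$, then it has a standard well-founded model of height at most $\alpha$.
\end{note}
\Proof
Pull the relations back along the map $m\mapsto S^m0$. This preserves universal sentences without equality, preserves well-foundedness, and does not increase ranks.
\HB

\section{Two Representation Theorems}\label{sec:two}

The first theorem contains the game-theoretic part of the argument.

\begin{theorem}\label{thm:order}
From an order system $\mathcal{O}$ one can compute a problem $f_{\mathcal{O}}$ with the following properties.
\begin{enumerate}
\item Suppose that $\gamma$ is a limit ordinal and $P\subseteq\gamma^k$ is an exact solution of $\mathcal{O}$. Then there is a mechanism with at most $3|P|+2$ messages per player that $\phi$-implements $f_{\mathcal{O}}$ in $\gamma$ rounds for every rationality notion $\phi$.
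\item Suppose that for some rationality notion $\phi$ a mechanism $\phi$-implements $f_{\mathcal{O}}$ in $\alpha$ rounds. Then $\mathcal{O}$ has a solution $P$ of height at most $\alpha$ with $|P|\le|M_1|$.
\end{enumerate}
\end{theorem}

In the intended mechanism two players each name an element of $P$, and the outcome records how the two elements compare. Each element is available in three copies, marked by different sorts. In an arbitrary mechanism the comparisons recorded in the outcomes need not be consistent. The states are chosen so that an inconsistency, or a missing message, creates a cycle of best replies with a wrong outcome.

\medskip
\Proof
We begin with the definition of $f_{\mathcal{O}}$.

\medskip\noindent\emph{Outcomes.}
There are five \df{sorts}: the ordinary sorts $0,1,2$ and the special sorts $\star,\sharp$. The set $A$ consists of
\begin{itemize}
\item the triples $(\sigma,\tau,\pi)$, where $\sigma,\tau$ are ordinary and not both $2$, and $\pi\in C$,
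\item the triples $(2,2,\epsilon)$, where $\epsilon\in\{-1,0,1\}$,
\item the pairs $(\sigma,\tau)$ of sorts of which at least one is special,
\item one further outcome $e$.
\end{itemize}
The first two components of an outcome are its \df{row sort} and its \df{column sort}. The outcome $e$ has row sort $0$ and column sort $\sharp$. Let $R_\sigma$ be the set of outcomes of row sort $\sigma$, and $K_\tau$ the set of those of column sort $\tau$.

For $a=(\sigma,\tau,\pi)$ put $a_{ij}:=\pi_{ij}$. For $a=(2,2,\epsilon)$ put $a_{11}:=\epsilon$ and leave the other entries undefined. Further, let $z:=(\star,\star)$ and
\[
I_{\sigma\tau}:=\{(\sigma,\tau,\pi)\mid\pi\in C\text{ is reflexive}\},\qquad
B_j:=\{(0,1,\pi)\mid\pi\in C\cap D_j\}.
\]

\noindent\emph{Rules.}
The \df{column rules} are the pairs
\[
(a,I_{10}),\ (a,I_{20})\ \text{ for }a\in I_{00},\qquad (a,B_j)\ \text{ for }a\in I_{11},\ 1\le j\le r.
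\]
The \df{row rules} are the pairs
\[
(a,I_{01}),\ (a,I_{02})\ \text{ for }a\in I_{00},\qquad (a,I_{00})\ \text{ for }a\in\{e\}\cup B_1\cup\dots\cup B_r.
\]
A mechanism \df{obeys} a column rule $(a,B)$ if every column that contains $a$ also contains an element of $B$, and similarly for a row rule.

In a column rule the elements of $B$ have the column sort of $a$, and a common row sort $\sigma'$ that differs from the row sort of $a$. In a row rule they have the row sort of $a$, and a common column sort $\tau'$ that differs from the column sort of $a$. None of these sorts is $\star$.

\medskip\noindent\emph{Impossible squares.}
Let $\sigma\ne\sigma'$ and $\tau\ne\tau'$ be ordinary sorts. Let $a,b,c,d$ be outcomes whose row and column sorts are, respectively, $(\sigma,\tau)$, $(\sigma',\tau)$, $(\sigma',\tau')$ and $(\sigma,\tau')$. We call $(a,b,c,d)$ an \df{impossible square} if for some indices $i,i',j,j'$
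\begin{equation}\label{eq:square}
a_{ij}\ge0,\qquad b_{i'j}\le0,\qquad c_{i'j'}\ge0,\qquad d_{ij'}\le0,
\end{equation}
where the four entries are defined and are not all $0$.

\medskip\noindent\emph{States.}
A \df{requirement} is a triple $(u,v,a)$ with $u,v:A\to\mathbb{Z}$ and $a\in A$. Write $\one_B$ for the indicator function of $B\subseteq A$, and $\one_a$ for $\one_{\{a\}}$. We use the following requirements.
\begin{itemize}
\item[(R1)] For each sort $\tau$, with $a:=(\star,\tau)$,
\[
(\one_a,\ \one_a+\one_{K_\tau},\ a)\quad\text{and}\quad(\one_a+2\cdot\one_{A\setminus K_\tau},\ \one_a+\one_{K_\tau},\ a).
\]
For each sort $\sigma$, with $a:=(\sigma,\star)$,
\[
(\one_a+\one_{R_\sigma},\ \one_a,\ a)\quad\text{and}\quad(\one_a+\one_{R_\sigma},\ \one_a+2\cdot\one_{A\setminus R_\sigma},\ a).
\]
\item[(R2)] $(\one_e,\ \one_{K_\sharp},\ e)$.
\item[(R3)] For each column rule $(a,B)$,
\[
(2\cdot\one_{B\cup\{a,z\}}+\one_{R_{\sigma'}\cup R_\star},\ \ 2\cdot\one_a+\one_{K_\star},\ \ z).
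\]
For each row rule $(a,B)$,
\[
(2\cdot\one_a+\one_{R_\star},\ \ 2\cdot\one_{B\cup\{a,z\}}+\one_{K_{\tau'}\cup K_\star},\ \ z).
\]
\item[(R4)] The triple
\[
(2\cdot\one_W+\one_{R_\star},\ \ 2\cdot\one_{W'}+\one_{K_\star},\ \ z)
\]
with $W=\{(2,2,1)\}$ and $W'=\{(2,2,-1)\}$, and the same triple with $W=\{a,c\}$ and $W'=\{b,d\}$ for each impossible square $(a,b,c,d)$.
\end{itemize}
Fix a bijection $\iota:A\to\{0,\dots,|A|-1\}$ and put $\hat u:=|A|\cdot u+\iota$. Then $\hat u$ is injective and keeps all the strict comparisons of $u$. The problem $f_{\mathcal{O}}$ has one state for each requirement $(u,v,a)$. In this state player 1 has the utility function $\hat u$, the other players have $\hat v$, and the prescribed outcome is $a$.

\bigskip\noindent
$(i)$ Fix $o\in P$ and define $\Gamma$ as follows. Players 1 and 2 have the message set $(\{0,1,2\}\times P)\cup\{\star,\sharp\}$, and each other player has a single message. The sort of $(\sigma,x)$ is $\sigma$, while $\star$ and $\sharp$ are their own sorts. Put
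\[
g((\sigma,x),(\tau,y)):=\begin{cases}(2,2,\pi(x,y)_{11})&\text{if }\sigma=\tau=2,\\ (\sigma,\tau,\pi(x,y))&\text{otherwise.}\end{cases}
\]
By (S1) this is an outcome. Put $g((0,o),\sharp):=e$. In every remaining cell the outcome is the pair of the sorts of the two messages.

We claim that for each requirement $(u,v,a)$ the game $\Gamma(u,v)$ has a pure Nash equilibrium and satisfies $g(T^\gamma_{\sd})\subseteq\{a\}$.

This claim implies $(i)$. Indeed, let $(m,t)$ be the equilibrium. By Lemma~\ref{lem:reply}, $m$, $t$ and all best replies to them survive in $\Gamma(u,v)$. So $g(m,t)=a$, and every deviation that changes the outcome strictly lowers the payoff of the deviator. Hence $(m,t)$ is also an equilibrium of $\Gamma(\hat u,\hat v)$, and it survives there for every $\phi$. Moreover, strict dominance in $\Gamma(u,v)$ implies strict dominance in $\Gamma(\hat u,\hat v)$. So the iterations of $T_{\sd}$ in the latter game are included in those in the former, and (\ref{eq:sand}) gives the conclusion.

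We now prove the claim. In (R1) and (R3) we treat the first half, the second being symmetric.

\medskip\noindent
(R1) The columns of sort $\tau$ always get at least $1$ and the other columns get $0$. So only the former remain after one round. Against them the row $\star$ gets $1$ and all other rows get $0$. Hence after two rounds the outcome is $a$. The row $\star$ and any column of sort $\tau$ form an equilibrium.

\medskip\noindent
(R2) After one round only the column $\sharp$ remains, and after two rounds only the row $(0,o)$. They form an equilibrium.

\medskip\noindent
(R3) The mechanism obeys all rules, by (S2) and because $\pi(x,x)$ is reflexive. An outcome with a reflexive pattern occurs at most once in each row and in each column, and so does $e$. By exactness, an outcome in $B_j$ occurs at most once in each column. So for a column rule $(a,B)$ each row contains $a$ at most once, and for a row rule each column does.

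Consider a column rule $(a,B)$ and suppose that $g(m,t)=a$. The row $m$ gets $2$ against $t$ and $0$ against all other columns. Take $m'$ with $g(m',t)\in B$. It has sort $\sigma'$, so it gets $3$ against $t$ and at least $1$ against all other columns. Thus every row that contains $a$ is eliminated in the first round. In the second round the column $\star$ strictly dominates all other columns. In the third round the row $\star$ strictly dominates all other rows. The pair $(\star,\star)$ is an equilibrium.

\medskip\noindent
(R4) Again $(\star,\star)$ is an equilibrium. It suffices to assign an ordinal $\rho<\gamma$ to each row and each column other than $\star$ in such a way that
\begin{equation}\label{eq:rho}
g(m,t)\in W\ \Rightarrow\ \rho(m)>\rho(t),\qquad g(m,t)\in W'\ \Rightarrow\ \rho(t)>\rho(m).
\end{equation}
Indeed, it then follows by induction on $\beta$ that a message with $\rho=\beta$ gets $0$ against all of $T^\beta_{\sd}$. It is therefore strictly dominated by $\star$ and does not lie in $T^{\beta+1}_{\sd}$.

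For the first requirement put $\rho(2,x):=x_1$ for both players, and $\rho:=0$ elsewhere.

For an impossible square, with the indices as in (\ref{eq:square}), consider four classes of messages in the following cyclic order: the rows $(\sigma,x)$, the columns $(\tau,x)$, the rows $(\sigma',x)$, the columns $(\tau',x)$. Give their members the \emph{values} $x_i$, $x_j$, $x_{i'}$ and $x_{j'}$, respectively. Each instance of (\ref{eq:rho}) asks $\rho$ to drop from a member of one class to a member of the next. By (\ref{eq:square}) the value does not increase in such a step, and for at least one of the four kinds of steps it always decreases.

Number the classes $3,2,1,0$ along the cycle so that the steps of this kind go from class $0$ to class $3$. For a message of value $\xi$ in class $q$ put $\rho:=4\cdot\xi+q$, and put $\rho:=0$ outside the four classes. Then (\ref{eq:rho}) holds. Also $\rho<4\cdot\gamma=\gamma$, since $\gamma$ is a limit ordinal.

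\bigskip\noindent
$(ii)$ Let $\Gamma$ be a mechanism that $\phi$-implements $f_{\mathcal{O}}$ in $\alpha$ rounds. We proceed in six steps.

\medskip\noindent
\emph{Step 1: every row and every column has a sort.} Say that a row has sort $\sigma$ if all its outcomes lie in $R_\sigma$, and that a column has sort $\tau$ if all its outcomes lie in $K_\tau$.

Let $a=(\star,\tau)$ and consider the two corresponding states of (R1). In the first one $a$ is the best outcome for everybody. By Lemma~\ref{lem:reply}$(ii)$ all rows and columns that contain $a$ survive. Hence any row containing $a$ meets any column containing $a$ in the outcome $a$.

In the second state take a surviving row $m$. It contains $a$. Let $t$ be any column containing $a$. Then $g(m,t)=a$, so $t$ is a best reply to $m$ and survives. A best reply $m'$ to $t$ survives as well, so $g(m',t)=a$. But player 1 prefers every outcome outside $K_\tau$ to $a$. So no such outcome occurs in $t$.

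Thus every column containing $(\star,\tau)$ has sort $\tau$. By the symmetric argument every row containing $(\sigma,\star)$ has sort $\sigma$. The outcome $z$ is prescribed in some state and so occurs in $\Gamma$. Hence there are a row and a column of sort $\star$. Every column meets that row in some $(\star,\tau)$, and every row meets that column in some $(\sigma,\star)$. This proves the claim.

\medskip\noindent
\emph{Step 2: $\Gamma$ obeys all rules.} Let $(a,B)$ be a column rule. Suppose that $g(m,t)=a$ and that $t$ contains no element of $B$. By Step 1, $t$ does not contain $z$. So in the corresponding state of (R3), $m$ and $t$ are best replies to each other. They survive although $a\ne z$, which is a contradiction. The row rules are symmetric.

\medskip\noindent
\emph{Step 3: the recorded comparisons are transitive.} First we show that there are no rows $m,m'$ and columns $t,t'$ for which
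\[
(a,b,c,d):=(g(m,t),\,g(m',t),\,g(m',t'),\,g(m,t'))
\]
is an impossible square. Otherwise consider the corresponding state of (R4). By Step 1, $t$ does not contain $c$, $m'$ does not contain $d$, $t'$ does not contain $a$, and $m$ does not contain $b$. So in the sequence $m,t,m',t',m$ each element is a best reply to the next. All four survive although $a\ne z$, which is a contradiction.

A \df{pointer} is a row or a column of ordinary sort together with an index in $\{1,\dots,k\}$. Take a row pointer $p=(m,i)$ and a column pointer $q=(t,j)$ for which $g(m,t)_{ij}$ is defined. Write $p\succeq q$ if this entry is at least $0$, $q\succeq p$ if it is at most $0$, and $p\sim q$ or $q\sim p$ if it is $0$.

Let $p,p'$ be row pointers of different sorts and $q,q'$ column pointers of different sorts, or the other way around. Assume that all four comparisons are defined. Then
\begin{equation}\label{eq:trans}
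p\succeq q\succeq p'\succeq q'\quad\text{implies}\quad p\succeq q'.
\end{equation}
Indeed, otherwise $q'\succeq p$ holds with a non-zero entry, and the resulting cycle, read from one of its rows, is an impossible square. Applying (\ref{eq:trans}) in both directions we obtain, under the same assumptions,
\begin{equation}\label{eq:sub}
\text{if }p\sim q\sim p',\text{ then }p\text{ and }p'\text{ compare with }q'\text{ in the same way.}
\end{equation}
We refer to $q$ as the \emph{link} in (\ref{eq:sub}).

\medskip\noindent
\emph{Step 4: bundles.} A \df{bundle} $X$ consists of rows $m^0_X,m^1_X,m^2_X$ and columns $t^0_X,t^1_X,t^2_X$ such that $g(m^\sigma_X,t^\tau_X)\in I_{\sigma\tau}$ whenever $\sigma=0$ or $\tau=0$. For all $i$ we then have
\[
(m^1_X,i)\sim(t^0_X,i)\sim(m^0_X,i)\sim(t^1_X,i),
\]
so by (\ref{eq:sub}) also $g(m^1_X,t^1_X)\in I_{11}$.

By Step 2 every cell with an outcome in $I_{00}$ is the cell $(m^0_X,t^0_X)$ of some bundle. Using the last group of row rules we conclude that
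\begin{equation}\label{eq:bundle}
\text{a row containing $e$ or an element of some $B_j$ is $m^0_X$ for some $X$.}
\end{equation}

Let $X$ and $Y$ be bundles. The pattern in $g(m^\sigma_X,t^\tau_Y)$ is the same for all $\sigma,\tau\in\{0,1\}$. To change $\sigma$, apply (\ref{eq:sub}) to each entry with the link $t^{1-\tau}_X$. To change $\tau$, use the link $m^{1-\sigma}_Y$. Denote this pattern by $\pi(X,Y)$. Moreover
\begin{equation}\label{eq:two}
g(m^2_X,t^2_Y)=(2,2,\pi(X,Y)_{11}).
\end{equation}
Indeed, (\ref{eq:sub}) with the successive links $t^0_X$, $t^0_X$ and $m^0_Y$ gives
\[
g(m^2_X,t^2_Y)_{11}=g(m^0_X,t^2_Y)_{11}=g(m^1_X,t^2_Y)_{11}=g(m^1_X,t^0_Y)_{11}.
\]

\noindent
\emph{Step 5: the set $P$.} Consider the path
\[
(t^0_X,i)\sim(m^0_X,i),\quad(t^1_Y,j)\sim(m^1_Y,j).
\]
Its middle comparison is given by $\pi(X,Y)_{ij}$ and the comparison of its ends by $\pi(Y,X)_{ji}$. By (\ref{eq:trans}), $\pi(X,Y)_{ij}\ge0$ implies $\pi(Y,X)_{ji}\le0$, and $\pi(X,Y)_{ij}\le0$ implies $\pi(Y,X)_{ji}\ge0$. The same holds with $(X,i)$ and $(Y,j)$ interchanged. Hence $\pi(Y,X)_{ji}=-\pi(X,Y)_{ij}$.

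Next, if $\pi(X,Y)_{ij}\ge0$ and $\pi(Y,Z)_{jl}\ge0$, then
\[
(m^0_X,i)\succeq(t^0_Y,j)\succeq(m^1_Y,j)\succeq(t^1_Z,l),
\]
so $\pi(X,Z)_{il}\ge0$ by (\ref{eq:trans}).

Therefore the condition $\pi(X,Y)_{ij}\ge0$ defines a total preorder on the pairs $(X,i)$. Let $L$ be its quotient, and let $\bar X\in L^k$ be the tuple of the classes of $(X,1),\dots,(X,k)$. Then $\pi(\bar X,\bar Y)=\pi(X,Y)$. Put
\[
P:=\{\bar X\mid X\text{ is a bundle}\}.
\]

By (R2) the outcome $e$ occurs in $\Gamma$, so $P\ne\emptyset$ by (\ref{eq:bundle}). Condition (S1) holds by the definition of $A$. For (S2) take a bundle $Y$ and an index $j$. The column $t^1_Y$ contains an element of $I_{11}$, so by Step 2 it contains an element of $B_j$. By (\ref{eq:bundle}) the row of this cell is some $m^0_X$, and then $\pi(\bar X,\bar Y)\in D_j$. Finally, if $m^0_X=m^0_Y$, then $\pi(X,Y)$ is reflexive and $\bar X=\bar Y$. So $|P|\le|M_1|$.

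\medskip\noindent
\emph{Step 6: the height.} Let $\theta$ be the state of the first requirement in (R4). If $\bar X_1>\bar Y_1$, then by (\ref{eq:two}) $m^2_X$ is a best reply to $t^2_Y$, and $t^2_X$ is a best reply to $m^2_Y$. Along an infinite sequence of bundles with decreasing first coordinates all these rows and columns would survive, by Lemma~\ref{lem:reply}$(ii)$. Their outcomes differ from $z$, so there is no such sequence. This proves (S3).

Suppose that $\bar X_1$ has position $\beta$ in the well-ordered set of (S3). By Lemma~\ref{lem:reply}$(i)$ and induction on $\beta$, both $m^2_X$ and $t^2_X$ lie in $T^{\beta'+1}_\phi(\theta)$ for all $\beta'<\beta$, and hence in $T^\beta_\phi(\theta)$. Since $g(m^2_X,t^2_X)\ne z$, we get $\beta<\alpha$. So the height of $P$ is at most $\alpha$.
\HB

An order system refers to only two tuples at a time. This is nevertheless enough to describe the models of any specification.

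\begin{theorem}\label{thm:spec}
From a specification $\psi$ with $\ell$ variables one can compute a problem $f_\psi$ with the following properties.
\begin{enumerate}
\item Suppose that $\gamma$ is a limit ordinal and $\psi$ has a well-founded model of height at most $\gamma$ with a finite or countable universe $U$. Then there is a mechanism with at most $3|U|^\ell+2$ messages per player that $\phi$-implements $f_\psi$ in $\gamma$ rounds for every rationality notion $\phi$.
\item Suppose that for some rationality notion $\phi$ a mechanism $\phi$-implements $f_\psi$ in $\alpha$ rounds. Then $\psi$ has a well-founded model of height at most $\alpha$ with at most $|M_1|$ elements.
\end{enumerate}
\end{theorem}
\Proof
Let $\psi=\forall w_1\dots\forall w_\ell\,\chi$. We define an order system $\mathcal{O}$ and put $f_\psi:=f_{\mathcal{O}}$.

Besides its first coordinate $x_1$, a tuple $x$ has a coordinate $x[t]$ for each basic term $t$, and a coordinate $x[\eta]$ for each atomic formula $\eta$ built from a relation symbol and basic terms. Given a pair $x,y$ of tuples, call $\eta$ \emph{true in $x$} if $x[\eta]=y[0]$, and \emph{true in $y$} if $y[\eta]=x[0]$. The following conditions depend only on $\pi(x,y)$. Let $C$ be the set of patterns that satisfy them.
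\begin{itemize}
\item[(C1)] $x[0]=y[0]$.
\item[(C2)] If $x[w_i]=y[w_j]$, then $x[Sw_i]=y[Sw_j]$.
\item[(C3)] If $x[t_h]=y[t'_h]$ for $h=1,\dots,s$, then $Q(t_1,\dots,t_s)$ is true in $x$ iff $Q(t'_1,\dots,t'_s)$ is true in $y$. Here $Q$ is any relation symbol, $s$ is its arity, and the $t_h,t'_h$ are basic terms.
\item[(C4)] The truth values of the atomic formulas in $x$ make $\chi$ true.
\item[(C5)] If $x[w_1]=y[w_1]$, then $x_1=y_1$. If $E(w_1,w_2)$ is true in $x$ and $x[w_2]=y[w_1]$, then $x_1>y_1$.
\end{itemize}
By (C1), within a solution the truth of $\eta$ in $x$ does not depend on $y$.

For $j\le\ell$ let $D_j$ express that $x[w_j]=y[Sw_j]$ and $x[w_i]=y[w_i]$ for all $i\ne j$. Let $D_{\ell+1}$ express that $x[w_i]=y[0]$ for all $i$.

\medskip\noindent
$(i)$ We may assume that $U\subseteq\N$ and that the constant $0$ denotes the number $0$. With each assignment $(d_1,\dots,d_\ell)\in U^\ell$ associate the following tuple $x$. Put $x_1:=\rk(d_1)$, let $x[t]$ be the value of $t$, and let $x[\eta]$ be $0$ if $\eta$ holds and $1$ otherwise. These tuples form a solution $P\subseteq\gamma^k$. It is exact because a tuple in $P$ is determined by its coordinates $x[w_i]$. Now apply Theorem~\ref{thm:order}$(i)$.

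\medskip\noindent
$(ii)$ Let $P$ be the solution given by Theorem~\ref{thm:order}$(ii)$, and let $d_0$ be the common value of $x[0]$ for $x\in P$. By $D_{\ell+1}$ some $x\in P$ has $x[w_i]=d_0$ for all $i$. Given $x\in P$ with $x[w_1]=d_m$, put $d_{m+1}:=x[Sw_1]$. By $D_1$ some $x'\in P$ has $x'[w_1]=d_{m+1}$, so the recursion continues.

Put $U:=\{d_m\mid m\in\N\}$. Then $|U|\le|P|\le|M_1|$. Interpret $0$ as $d_0$ and put $Sd_m:=d_{m+1}$. By (C2) this is well defined, and $x[Sw_i]=S(x[w_i])$ whenever $x\in P$ and $x[w_i]\in U$. Using $D_1,\dots,D_\ell$ repeatedly we see that every element of $U^\ell$ equals $(x[w_1],\dots,x[w_\ell])$ for some $x\in P$.

Let $Q$ hold of a tuple of elements of $U$ if this tuple is $(x[t_1],\dots,x[t_s])$ for some $x\in P$ in which $Q(t_1,\dots,t_s)$ is true. By (C3), under an assignment $(x[w_1],\dots,x[w_\ell])\in U^\ell$ an atomic formula built from basic terms holds iff it is true in $x$. So by (C4) we have a model of $\psi$.

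By (C5), the map that sends $d\in U$ to $x_1$, where $x[w_1]=d$, is well defined and strictly decreases along $E$. So the model is well-founded and its height is at most that of $P$.
\HB

\section{Applications}\label{sec:app}

We now use Theorem~\ref{thm:spec} to determine how deep and how complex the problems can be. Problems are finite objects, and we identify them with their numerical codes. We need the following standard facts about the lightface analytical hierarchy, see \cite[Chapters 3 and 4]{Mos09}.
\begin{itemize}
\item[(A1)] For every $\Sigma^1_2$ set $J\subseteq\N$ there are trees $\mathcal{T}_{j,X}$ on $\N$, recursive uniformly in $j\in\N$ and $X\subseteq\N$, such that $j\in J$ iff for some $X$ the tree $\mathcal{T}_{j,X}$ has no infinite branch. The same holds with a set $Y\subseteq\N$ in place of the number $j$.
\item[(A2)] The class $\Sigma^1_2$ is closed under conjunction, disjunction and quantification over $\N$. Some $\Sigma^1_2$ subset of $\N$ is not $\Pi^1_2$.
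\item[(A3)] (Novikov--Kondo--Addison) Every non-empty $\Pi^1_1$ class of subsets of $\N$ has a $\Delta^1_2$ member.
\end{itemize}
The ordinal $\delta^1_2$ is the supremum of the order types of the $\Delta^1_2$ well-orders of subsets of $\N$. It is countable and is not itself such an order type.

By an \df{effective family} we mean a family of binary relations $E_X$ on $\N$, one for each $X\subseteq\N$, that are recursively enumerable in $X$ with a single index.

\begin{lemma}\label{lem:family}
From an index of an effective family one can compute a problem $f$ with the following properties.
\begin{enumerate}
\item If $\gamma$ is a limit ordinal and some $E_X$ is well-founded of height at most $\gamma$, then one countable mechanism $\phi$-implements $f$ in $\gamma$ rounds for all rationality notions $\phi$.
\item If $f$ is $\phi$-implementable, then some $E_X$ is well-founded of height at most $d_\phi(f)$.
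\end{enumerate}
\end{lemma}
\Proof
Take a counter machine with oracle $X$ that halts on input $(a,b)$ iff $a\mathrel{E_X}b$. Introduce a unary symbol $O$ for the oracle. For each instruction $q$ introduce a symbol $Q_q(a,b,\vec c\,)$, intended to say that the run on $(a,b)$ reaches $q$ with the counter values $\vec c$.

Let $\psi$ be the universal closure of the conjunction of
\[
Q_{\mathrm{start}}(a,b,a,b,0,\dots,0),\qquad Q_{\mathrm{halt}}(a,b,\vec c\,)\to E(a,b),
\]
and of the following clauses for the instructions. In them $q'$ and $q''$ are the next instructions, and only the counter concerned is displayed.
\[
\begin{array}{lll}
\text{increment:}&Q_q(c)\to Q_{q'}(Sc),&\\
\text{test and decrement:}&Q_q(0)\to Q_{q'}(0),&Q_q(Sc)\to Q_{q''}(c),\\
\text{query:}&Q_q(c)\wedge O(c)\to Q_{q'}(c),&Q_q(c)\wedge\neg O(c)\to Q_{q''}(c).
\end{array}
\]
For each $X$ the intended interpretation is a standard model with $E=E_X$. Conversely, take a standard model and let $X$ interpret $O$. By induction along the runs, $E\supseteq E_X$. So by Theorem~\ref{thm:spec} and Note~\ref{note:std} the problem $f:=f_\psi$ is as required.
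\HB

The matching upper bounds come from the next lemma.

\begin{lemma}\label{lem:upper}
Let $\phi$ be $\br$ or $\sd$. The set of $\phi$-implementable problems is $\Sigma^1_2$, and each of them satisfies $d_\phi(f)<\delta^1_2$.
\end{lemma}
\Proof
A \emph{certificate} for $f$ consists of a mechanism, a well-order $V$ and, for each state $\theta$, a restriction $Z^\theta$ and partial functions $\rho^\theta_i$ from $M_i$ to $V$. We require the following in the game induced in each state $\theta$.
\begin{itemize}
\item The components of $Z^\theta$ are non-empty and $Z^\theta\subseteq T_\phi(Z^\theta)$.
\item If $\rho^\theta_i(s_i)=\xi$, then $\phi_i(s_i,G_{-i})$ fails, where $G_j$ is the set of messages on which $\rho^\theta_j$ is undefined or at least $\xi$.
\item If $\rho^\theta_i(s_i)$ is undefined for all $i$, then $g(s_1,\dots,s_n)=f(\theta)$.
\end{itemize}

Given a certificate, identify $V$ with its order type $\alpha$. By monotonicity and induction, a message with $\rho^\theta_i=\xi$ does not lie in $T^{\xi+1}_\phi(\theta)$, while $Z^\theta$ is included in all iterations. So the mechanism $\phi$-implements $f$ in $\alpha$ rounds.

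Conversely, an implementing mechanism yields a certificate. Take $Z^\theta:=T^\infty_\phi(\theta)$, and let $\rho^\theta_i$ assign to each eliminated message the last stage at which it is present.

View a certificate as a structure with one $n$-ary relation $g^{-1}(a)$ for each outcome $a$. Since $A$ and $\Theta$ are finite and $\phi$ is $\br$ or $\sd$, all the conditions except the well-foundedness of $V$ are expressed by a first-order sentence computable from $f$. A suborder of a well-order is a well-order. So by the L\"owenheim--Skolem theorem, if $f$ has a certificate, then it has one whose universe is a subset of $\N$.

The codes of such certificates form a $\Pi^1_1$ class, uniformly in $f$. This gives the first claim. If the class is non-empty, then by (A3) it has a $\Delta^1_2$ member, whose well-order has type less than $\delta^1_2$. This gives the second claim.
\HB

We can now prove the results announced in the introduction.

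\begin{theorem}\label{thm:depth}
\mbox{}
\begin{enumerate}
\item For every recursive limit ordinal $\gamma$ there is a problem $f$ that, for every rationality notion $\phi$, is $\phi$-implementable with $d_\phi(f)=\gamma$.
\item For every $\gamma<\delta^1_2$ there is a problem $f$ that, for every rationality notion $\phi$, is $\phi$-implementable with $d_\phi(f)\ge\gamma$.
\item If $\phi$ is $\br$ or $\sd$, then the supremum of the depths of the $\phi$-implementable problems is $\delta^1_2$, and it is not attained.
\end{enumerate}
\end{theorem}

So already for $\gamma=\omega\cdot2$ there is a finite problem that can be solved, although every mechanism that solves it still admits a wrong outcome, in some state, after all the finite rounds have been performed.

\medskip
\Proof
$(i)$ Let $\prec$ be a recursive well-order of $\N$ of type $\gamma$. For all $X$ let $a\mathrel{E_X}b$ iff $b\prec a$. This relation has height $\gamma$. Apply both parts of Lemma~\ref{lem:family}.

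$(ii)$ Let $Y_0\subseteq\N$ be a $\Delta^1_2$ code of a well-order of $\N$ of type at least $\gamma$. The condition $Y=Y_0$ can be written as
\[
\forall j\ \big((j\in Y\wedge j\in Y_0)\vee(j\notin Y\wedge j\notin Y_0)\big),
\]
so by (A2) it is $\Sigma^1_2$. By (A1) there are uniformly recursive trees $\mathcal{T}_{Y,Z}$ such that $Y=Y_0$ iff for some $Z$ the tree $\mathcal{T}_{Y,Z}$ has no infinite branch.

Let $X$ code the pair $(Y,Z)$. Define $E_X$ as the disjoint union of the parent-to-child relation of $\mathcal{T}_{Y,Z}$ and the converse of the relation coded by $Y$. This is an effective family and some $E_X$ is well-founded. Whenever $E_X$ is well-founded we have $Y=Y_0$, so the height of $E_X$ is at least $\gamma$. Apply Lemma~\ref{lem:family}.

$(iii)$ By $(ii)$ and Lemma~\ref{lem:upper}.
\HB

\begin{theorem}\label{thm:complete}
\mbox{}
\begin{enumerate}
\item For every $\Sigma^1_2$ set $J\subseteq\N$ there is a computable sequence of problems $f_j$ with the following property. If $j\in J$, then one countable mechanism $\phi$-implements $f_j$ for all rationality notions $\phi$. If $j\notin J$, then $f_j$ is not $\phi$-implementable for any rationality notion $\phi$.
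\item If $\phi$ is $\br$ or $\sd$, then the set of $\phi$-implementable problems is $\Sigma^1_2$-complete under many-one reductions.
\end{enumerate}
\end{theorem}
\Proof
$(i)$ Apply Lemma~\ref{lem:family} to the parent-to-child relations of the trees $\mathcal{T}_{j,X}$ of (A1).

$(ii)$ By $(i)$ and Lemma~\ref{lem:upper}.
\HB

For example, the statement that ZFC has a countable well-founded model is $\Sigma^1_2$. The reduction turns it into a specific finite problem that is implementable iff ZFC has a transitive model.

\section{Consequences for Finite and Stochastic Mechanisms}\label{sec:cons}

Finally, we consider two customary changes to the class of mechanisms. The first is to insist on finite message sets. The question then remains undecidable, even if one is promised that either a finite mechanism works or none does.

\begin{corollary}
From a counter machine without input one can compute a problem $f$ with the following properties, for every rationality notion $\phi$.
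\begin{enumerate}
\item If the machine halts after exactly $h$ steps, then a finite mechanism $\phi$-implements $f$. Moreover $d_\phi(f)>h$, and every mechanism that $\phi$-implements $f$ has $|M_1|>h$.
\item If the machine does not halt, then $f$ is not $\phi$-implementable.
\end{enumerate}
Hence for $\br$ and for $\sd$ implementability by a finite mechanism is $\Sigma^0_1$-complete. For the problems that are so implementable, no computable function bounds the depth or the number of messages needed.
\end{corollary}
\Proof
Use symbols $Q_q(s,\vec c\,)$, where $s$ stands for the time. Let $\psi$ consist of $Q_{\mathrm{start}}(0,0,\dots,0)$, of the instruction clauses from the proof of Lemma~\ref{lem:family} with $s$ replaced by $Ss$ in the conclusions, and of the clause $Q_q(s,\vec c\,)\to E(s,Ss)$ for each non-halting instruction $q$. Put $f:=f_\psi$.

If the machine makes at least $h$ steps, then in every model
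\[
0\mathrel{E}S0\mathrel{E}\cdots\mathrel{E}S^h0.
\]
By Theorem~\ref{thm:spec}$(ii)$ this gives $(ii)$ and the lower bounds in $(i)$.

Suppose that the machine halts after $h$ steps. Take the universe $\{0,\dots,h\}$ with $Sm:=\min(m+1,h)$. Let the relations $Q_q$ describe the run, and let $E:=\{(s,s+1)\mid s<h\}$. Before the machine halts, the time and all counters are below $h$, so all clauses hold. Theorem~\ref{thm:spec}$(i)$ now yields a finite mechanism.

For $\br$ and $\sd$ one can check whether a given finite mechanism implements $f$, so implementability by a finite mechanism is $\Sigma^0_1$. The remaining claims follow because the halting problem is $\Sigma^0_1$-complete.
\HB

The second change is to allow lotteries. For functions our results do not extend to this case, which is the subject of \cite{Xio23}. For correspondences the undecidability does extend.

A \df{correspondence problem} is defined like a problem, except that the utility functions need not be injective and each state $\theta$ is assigned a non-empty set $F(\theta)\subseteq A$. In a \df{stochastic mechanism} the values of $g$ are lotteries over $A$ and the payoffs are expected utilities. It $\phi$-implements $F$ if $g(T^\infty_\phi(\theta))=F(\theta)$ for all $\theta$, where an outcome is identified with the lottery concentrated on it.

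\begin{corollary}
For every rationality notion $\phi$, the set of correspondence problems that are $\phi$-implementable by a stochastic mechanism is not $\Pi^1_2$. In particular it is undecidable. The same holds if the message sets are required to be countable.
\end{corollary}
\Proof
Given a problem $f$ and a non-empty $B\subseteq A$, define $F_B$ as follows. Put $F_B(\theta):=\{f(\theta)\}$ for the states of $f$. Add one state in which all utility functions are constant, and assign $B$ to it.

In the new state all messages survive. So a stochastic mechanism that implements $F_B$ is deterministic and implements $f$. Conversely, a mechanism that implements $f$ implements $F_B$, where $B$ is the range of $g$.

Now take a $\Sigma^1_2$ set $J$ that is not $\Pi^1_2$ and the problems $f_j$ of Theorem~\ref{thm:complete}$(i)$. Then $j\in J$ iff one of the finitely many problems $F_B$ built from $f_j$ is implementable, with or without the restriction to countable message sets. If the latter property were $\Pi^1_2$, so would be $J$.
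\HB

So the condition of \cite{KS19} cannot be completed to a decidable characterization that covers all finite correspondence problems. The proof uses a state of complete indifference, and it leaves room for characterizations under assumptions that exclude such states.

\begin{thebibliography}{99}

\bibitem{AM92} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica}, 60:993--1008, 1992.

\bibitem{AZ10} K.~R. Apt and J.~A. Zvesper. The role of monotonicity in the epistemic analysis of strategic games. \emph{Games}, 1:381--394, 2010. arXiv:1010.5595.

\bibitem{Ari10} I.~Arieli. Rationalizability in continuous games. \emph{Journal of Mathematical Economics}, 46:912--924, 2010.

\bibitem{BMT11} D.~Bergemann, S.~Morris and O.~Tercieux. Rationalizable implementation. \emph{Journal of Economic Theory}, 146:1253--1274, 2011.

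\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{Bor95} T.~B\"orgers. A note on implementation and strong dominance. In \emph{Social Choice, Welfare, and Ethics}. Cambridge University Press, 1995.

\bibitem{CKSX21} Y.-C. Chen, T.~Kunimoto, Y.~Sun and S.~Xiong. Rationalizable implementation in finite mechanisms. \emph{Games and Economic Behavior}, 129:181--197, 2021.

\bibitem{CLL07} Y.-C. Chen, N.~V. Long and X.~Luo. Iterated strict dominance in general games. \emph{Games and Economic Behavior}, 61:299--315, 2007.

\bibitem{DS91} B.~Dutta and A.~Sen. A necessary and sufficient condition for two-person Nash implementation. \emph{Review of Economic Studies}, 58:121--128, 1991.

\bibitem{GOR99} E.~Gr\"adel, M.~Otto and E.~Rosen. Undecidability results on two-variable logics. \emph{Archive for Mathematical Logic}, 38:313--354, 1999.

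\bibitem{KS19} T.~Kunimoto and R.~Serrano. Rationalizable implementation of correspondences. \emph{Mathematics of Operations Research}, 44:1326--1344, 2019.

\bibitem{Lip94} B.~L. Lipman. A note on the implications of common knowledge of rationality. \emph{Games and Economic Behavior}, 6:114--129, 1994.

\bibitem{Mas99} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66:23--38, 1999.

\bibitem{MR90} J.~Moore and R.~Repullo. Nash implementation: a full characterization. \emph{Econometrica}, 58:1083--1099, 1990.

\bibitem{Mos09} Y.~N. Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.

\bibitem{Nal89} B.~Nalebuff. The other person's envelope is always greener. \emph{Journal of Economic Perspectives}, 3(1):171--181, 1989.

\bibitem{Ott01} M.~Otto. Two variable first-order logic over ordered domains. \emph{Journal of Symbolic Logic}, 66:685--702, 2001.

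\bibitem{Xio23} S.~Xiong. Rationalizable implementation of social choice functions: complete characterization. \emph{Theoretical Economics}, 18:197--230, 2023.

\bibitem{Zob26} S.~Zoble. Determinacy and epistemic game theory. arXiv:2612.41107, 2026.

\end{thebibliography}

\end{document}
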